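\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\widetilde{\delta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ch}{ch}

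\title{Minimax rates for structured density estimation\\when the structure is hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov property can remove the curse of dimensionality from density estimation, but it is destroyed by noise and by missing variables. We study densities whose structure is hidden: latent variables with arbitrary state spaces interact through bounded local potentials and are seen through arbitrary local channels. Only the observed density is assumed to be smooth. For every such architecture and every H\"older exponent $\beta$, we show that the minimax rate in total variation is $n^{-\beta/(2\beta+\kappa)}$ up to logarithmic factors, where $\kappa$ is a new graphical quantity given by a water-filling formula. For Lipschitz hidden Markov random fields, $\kappa$ is typically the clique number $\omega$ plus two, so chains, trees and square lattices have rate $n^{-1/6}$. For the leaves of a complete binary tree it is $7/3$. For hidden fields of bounded degree we also obtain the sharp dependence on the dimension: $\widetilde O(d^2L^\omega/\eps^{\omega+4})$ samples suffice, without any decay of correlations, and this cannot be improved in general.
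\end{abstract}

\section{Introduction}

Estimating a Lipschitz density on $[0,1]^d$ to accuracy $\eps$ takes on the order of $\eps^{-(d+2)}$ samples. Generative models of audio, text and images appear to need far fewer, and one explanation is that the dependence in such data is local. \citet{vta2024} made this precise for densities that are Markov to a graph. They showed that $d$ can be replaced in the exponent by the \emph{resilience} of the graph, and later, for positive densities, by its clique number \citep{vta2025}.

In these applications, however, the classical models do not say that the \emph{data} are Markov. Speech is modelled as the output of a hidden Markov chain \citep{rabiner1989}, and an image as a degraded Markov field with unobserved components \citep{geman1984}. In a phylogeny only the leaves are seen. The distinction matters. A noisy copy of a Markov chain is in general Markov only to the complete graph, whose resilience and clique number both equal $d$. Does locality still help when it is hidden, and by exactly how much?

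\paragraph{Hidden structure}
We consider hidden variables that interact through potentials on small sets, with each observed coordinate drawn from a channel that reads a small set of them. We do not restrict the hidden state spaces or the channels, and we require of the potentials only that they be bounded. Nothing hidden needs to be smooth, finite-dimensional or identifiable. The setting includes positive Markov densities, hidden Markov random fields, latent trees, and generators with a bounded receptive field and latent codes of any size.

Some bound on the interactions is necessary. If every vertex of a connected graph holds a copy of the whole vector $X$, the resulting field is Markov, so without such a bound every distribution is a hidden Markov field; see also \citet{kunsch1995}.

\paragraph{Overview}
Join two potentials or channels when they read a common hidden variable, and let $v_k(a)$ count the channels within distance $k$ of $a$. Our main result is that the effective dimension for $\beta$-H\"older densities is the largest $\kappa$ such that
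\[
\sum_{k\ge1}\big(\kappa-v_k(a)\big)_+\le 2\beta\qquad\text{for some }a.
\]
This is the level reached by pouring $2\beta$ units of water on a staircase with steps of heights $v_1(a),v_2(a),\dots$, and we call it the \emph{water level}. It is bounded in terms of the local structure, however large $d$ is. It also depends on the smoothness and need not be an integer.

\paragraph{Contributions}
\begin{enumerate}
\item (Sections~\ref{sec:level} and~\ref{sec:sample}) We define the water level and prove that it gives the exact minimax exponent for every architecture and every smoothness (Theorem~\ref{thm:main}).
\item (Section~\ref{sec:sample}) We prove that the sample complexity is polynomial in the size of the model whenever the degrees are bounded, even if the structure is unknown (Theorem~\ref{thm:poly}). For hidden Markov random fields we find its dependence on the dimension, the accuracy and the size of the gradient simultaneously, up to logarithms (Theorem~\ref{thm:sharp}).
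\item (Section~\ref{sec:ex}) We compute the water level for hierarchical, sequential and spatial data. We also show that conditional independence cannot explain these rates: the relations that a connected model imposes on the data leave the curse of dimensionality intact (Proposition~\ref{prop:ci}).
\end{enumerate}

\section{Related work}

Without structure, the minimax rate for $\beta$-H\"older densities is $n^{-\beta/(2\beta+d)}$. For $L$-Lipschitz densities that are Markov to a graph of resilience $r$, \citet{vta2024} show that $\widetilde O(rd^{r/2+1}L^r/\eps^{r+2})$ samples suffice. Their result allows the density to have arbitrary zeros, so their class is not contained in ours.

\subsection{Density estimation}

Rates for forests and trees were obtained by \citet{liu2011} and \citet{gyorfi2023}. For positive Lipschitz Markov densities, \citet{vta2025} obtain the rate $\widetilde O(n^{-1/(2+\omega)})$. Related guarantees for diffusion models are given by \citet{kwon2025}, \citet{fan2025} and, for categorical data, \citet{kumar2026}. In all of these works the observed density itself factorizes.

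Rates for nonparametric latent variable models usually assume finitely many hidden states, as for multi-view models \citep{vl2021} and hidden Markov chains \citep{decastro2016,lehericy2018}. With independent hidden variables and $b$-valued observations, finitely many states always suffice \citep{rosset2018}, but the bound on their number is of order $b^d$. The algebraic dimension of these models can also be exponential in $d$ \citep{evans2018}. Counting parameters therefore gives no saving. To our knowledge, the minimax exponent with unrestricted hidden states was not known even for chains.

\subsection{Techniques}

Our upper bounds begin with Maurey's method of replacing a measure by a sample \citep{pisier1981}, applied to each hidden variable separately as in product-form estimators \citep{kuntz2022}. We combine different sample sizes by the mixed differences of \citet{smolyak1963} and of multi-index Monte Carlo \citep{hajiali2016}. We then use the cut bound on the rank of a tensor network \citep[e.g.][]{cui2016}, with a Carath\'eodory reduction applied one component at a time, as in \citet{rosset2018}. The lower bound relays information through a tree of Hadamard transforms, which resembles the concatenation of random access codes in \citet{pawlowski2009}. The new points are an entropy bound that combines the sampling error with the cuts at every radius, and a construction that attains it.

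\section{Main Results}

\subsection{Background Definitions and Notation}

\begin{defn}
An \emph{architecture} $\sA$ consists of a set $S$ of $m$ \emph{sites} and a finite set $A\supseteq[d]$ of \emph{nodes}. Each node $a$ has a nonempty \emph{scope} $S_a\subseteq S$, and every site lies in some scope. The nodes in $[d]$ are \emph{channels}, and the others are \emph{potentials}. The architecture has \emph{degree at most $\Delta$} if every scope has at most $\Delta$ sites and every site lies in the scopes of at most $\Delta$ nodes.
\end{defn}

\begin{defn}
For $M>1$, let $\sP_M(\sA)$ be the set of laws of vectors $X\in[0,1]^d$ generated as follows. Choose arbitrary probability spaces $(\Omega_s,\mu_s)$, $s\in S$, and let $\mu$ be the product measure. Draw $U=(U_s)_{s\in S}$ from
\[
Z^{-1}\Psi(u)\,\mu(du),\qquad \Psi(u)=\prod_{a\in A\setminus[d]}\psi_a(u_{S_a}),\qquad Z=\int\Psi\,d\mu,
\]
where the $\psi_a$ are measurable with values in $[1/M,M]$. Given $U$, draw the coordinates $X_i\sim K_i(\cdot\mid U_{S_i})$ independently, where the $K_i$ are arbitrary Markov kernels.
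\end{defn}

Two cases deserve names. For a graph $G$ on $[d]$, the \emph{hidden Markov architecture} $\sA_G$ has a site for each vertex, a potential for each nonempty clique, and a channel with scope $\{i\}$ for each vertex $i$. Omitting channels leaves vertices unobserved. By the Hammersley--Clifford theorem, every positive continuous density that is Markov to $G$ lies in $\sP_M(\sA_G)$ for some $M$. For a path, the class contains all hidden Markov chains whose initial and transition densities lie in $[1/M,M]$, a standard mixing condition \citep{cappe2005}. An architecture without potentials is a \emph{local generator}. Its hidden variables are independent, and $M$ plays no role.

We identify a density with its law and measure error by $\norm{p-q}_1$. For $\beta>0$, let $\sD_{\beta,L}$ be the set of densities on $[0,1]^d$ whose partial derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$ in the Euclidean norm. Thus $\sD_{1,L}$ is the $L$-Lipschitz class.

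When $d$ grows we use the larger class $\sW_L$ of weakly differentiable densities with $\int\norm{\nabla p}_2\le L$. The reason is that a product of $d$ copies of a smooth, positive, nonuniform density has a Lipschitz constant exponential in $d$, but lies in $\sW_L$ with $L$ of order $\sqrt d$.

\subsection{Water Level}\label{sec:level}

Two nodes are adjacent if their scopes intersect. Distances, components and connectedness of an architecture refer to this graph on $A$. Let $v_k(a)$ be the number of channels at distance at most $k$ from $a$, counting $a$ itself if it is a channel, and put $v(\sA)=\max_a v_1(a)$.

\begin{defn}
The \emph{water level} of $\sA$ at smoothness $\beta$ is $\kappa_\beta(\sA)=\max_{a\in A}\kappa_\beta(a)$, where
\[
\kappa_\beta(a)=\max\Big\{\kappa\in\R:\ \sum_{k\ge1}\big(\kappa-v_k(a)\big)_+\le2\beta\Big\}.
\]
\end{defn}

The intuition is as follows. At resolution $1/b$, each observed coordinate displays one $b$-ary digit. Suppose that node $a$ holds a table with $b^\kappa$ entries. For the entries to have distinguishable effects, the $\kappa$ digits of an address must be displayed somewhere, and $(\kappa-v_k(a))_+$ of them have to travel beyond distance $k$. Each digit that passes through a node weakens the signal by a factor $b^{-1/2}$. The table matters statistically as long as the remaining signal exceeds the bias $b^{-\beta}$.

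\subsection{Sample complexity}\label{sec:sample}

Our first theorem identifies the water level as the effective dimension. The proofs are in the appendices.

\begin{thm}\label{thm:main}
Let $\sA$ be any architecture, let $M>1$ and $\beta,L>0$, and put $\kappa=\kappa_\beta(\sA)$. There are constants $c,C>0$, depending only on $\sA,M,\beta,L$, such that for all $n\ge2$,
\[
c\,n^{-\frac{\beta}{2\beta+\kappa}}
\ \le\ \inf_{\widehat p}\ \sup_{p\in\sP_M(\sA)\cap\sD_{\beta,L}}\E\norm{\widehat p-p}_1
\ \le\ C\,n^{-\frac{\beta}{2\beta+\kappa}}(\log n)^m .
\]
The infimum is over estimators based on $n$ i.i.d.\ samples from $p$.
\end{thm}

The upper bound remains true if the potentials take values in $[0,M]$, provided that $Z$ is bounded below by a fixed positive constant.

Theorem~\ref{thm:main} treats the architecture as fixed. In the next two results, the constants and the powers of the logarithm depend only on local quantities.

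\begin{thm}\label{thm:poly}
For all $\Delta$ and $M>1$ there is a constant $C$ with the following property. Given $d,m,v$, $L\ge1$ and $0<\eps<1/2$, there is an estimator that, from
\[
n\ge C\,\frac{m^3L^{v}}{\eps^{v+4}}\log^{C}\frac{2mL}{\eps}
\]
samples, achieves $\E\norm{\widehat p-p}_1\le\eps$ for every $p\in\sP_M(\sA)\cap\sW_L$ and every architecture $\sA$ with $m$ sites, degree at most $\Delta$ and $v(\sA)=v$.
\end{thm}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:props} below, the exponent $v+4$ is optimal as soon as some node has $v_1=v$ and $v_2\ge v+2$. For hidden Markov random fields we can also determine the optimal power of the dimension.

\begin{thm}\label{thm:sharp}
Let $G$ be a graph on $[d]$ with maximum degree at most $\Delta$ and clique number $\omega$. Let $M>1$, $L\ge1$ and $0<\eps<1/2$.
\begin{enumerate}
\item[(a)] There is an estimator, depending on $G$ only through $d,\Delta,\omega$, that achieves $\E\norm{\widehat p-p}_1\le\eps$ for every $p\in\sP_M(\sA_G)\cap\sW_L$ whenever
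\[
n\ge C(\Delta,M)\,\frac{d^2L^\omega}{\eps^{\omega+4}}\log^{2\omega-1}\frac{2dL}{\eps}.
\]
\item[(b)] Let $L\ge\sqrt d$ and $\alpha>0$. Suppose that $G$ contains at least $\alpha d$ disjoint vertex sets, each consisting of an $\omega$-clique and two further vertices that each have a neighbour in that clique. Then there is $c=c(\omega,M,\alpha)>0$ such that, for $n\le c\,d^2L^\omega/\eps^{\omega+4}$, every estimator has expected error at least $c\eps$ for some $p\in\sP_M(\sA_G)\cap\sW_L$.
\end{enumerate}
\end{thm}

There is no smallness condition on $M$, so the hidden field may have long-range order. The hypothesis on $G$ in (b) holds with $\alpha=\alpha(\Delta)$ for every connected triangle-free graph on at least four vertices (Appendix~\ref{app:level}). For these graphs, at the natural scale $L=\sqrt d$, the sample complexity is $(\sqrt d/\eps)^6$ up to logarithms.

\section{Water Level Examples}\label{sec:ex}

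\subsection{Water Level Properties}

\begin{lemma}\label{lem:props}
Let $v=v(\sA)$.
\begin{enumerate}
\item[(i)] $\kappa_\beta(a)=\inf_{K\ge1}\frac1K\big(2\beta+v_1(a)+\dots+v_K(a)\big)$. This is at most the number of channels in the component of $a$.
\item[(ii)] $1\le v\le\kappa_\beta(\sA)\le v+2\beta$. The last inequality is an equality if and only if some node has $v_1=v$ and $v_2\ge v+2\beta$.
\item[(iii)] In $\sA_G$, possibly with some channels omitted, $v_k(a)$ is the number of observed vertices within distance $k-1$ of $S_a$ in $G$.
\end{enumerate}
\end{lemma}

In particular, $\kappa_1(\sA_G)=\omega+2$ whenever some largest clique has two neighbours outside it. Compared with the rate $n^{-1/(2+\omega)}$ for positive Lipschitz Markov densities, hiding the field then costs exactly two dimensions.

\subsection{Example Water Levels}

\begin{prop}\label{prop:table}
The water levels for $\beta=1$ are as listed in Table~\ref{tab}.
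\end{prop}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Model & Water level $\kappa_1$ & Minimax rate\\
\midrule
Hidden chain, tree or square lattice, $d\ge4$ & $4$ & $n^{-1/6}$\\
Star with only the leaves observed, $d\ge3$ & $3$ & $n^{-1/5}$\\
Complete binary tree with only the leaves observed, $d\ge4$ & $7/3$ & $n^{-3/13}$\\
Hidden chain of order $t$, $d\ge t+3$ & $t+3$ & $n^{-1/(t+5)}$\\
Hidden grid of range $t$, side at least $t+2$ & $(t+1)^2+2$ & $n^{-1/((t+1)^2+4)}$\\
Generator with $t\times t$ windows, $t\ge2$, side at least $2t$ & $(2t-1)^2+2$ & $n^{-1/((2t-1)^2+4)}$\\
\bottomrule
\end{tabular}
\caption{Lipschitz densities. Each rate is sharp up to logarithmic factors.}\label{tab}
\end{table}

\subsubsection{Hierarchical Data}
In a complete binary tree with observed leaves, the potential joining a leaf to its parent sees the staircase $1,2,2,4,\dots$. Two units of water cover the first three steps and reach the level $7/3$. Thus a fractional dimension occurs already for Lipschitz densities of four variables.

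\subsubsection{Sequential Data}
A chain of order $t$ joins $i$ and $j$ when $|i-j|\le t$. For $t=1$, a central edge has $v_k=\min\{2k,d\}$, and no node has more. Hence, for $d\ge2$,
\[
\kappa_\beta=\min\Big\{d,\ \min_{K\ge1}\big(K+1+2\beta/K\big)\Big\}.
\]
For long chains this grows like $\sqrt{8\beta}$. Smoother densities can be estimated more accurately, and at higher accuracy more distant coordinates become relevant.

\subsubsection{Spatial Data}
The grid of range $t$ joins two pixels when their coordinates each differ by at most $t$. In the generator of Table~\ref{tab}, independent latent codes sit on a square array, and there is one pixel for each $t\times t$ window of the array. This covers stride-one convolutional generators of any width and with any nonlinearities, as long as the total receptive field is $t\times t$.

\subsection{Comparison to other graphical properties}

Resilience and clique number are read off from the conditional independence relations of the data. No argument based only on those relations can give our rates.

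\begin{prop}\label{prop:ci}
Let $\sA$ be connected. Then $\sP_M(\sA)\cap\sD_{\beta,L}$ contains a density that is Markov only to the complete graph. Moreover, consider the densities in $\sD_{\beta,L}$ that satisfy every conditional independence relation common to all members of $\sP_M(\sA)$. The minimax risk over this class is at least $c\,n^{-\beta/(2\beta+d)}$.
\end{prop}

For example, in a local generator distant groups of pixels are independent. That property alone leaves the exponent at $\beta/(2\beta+d)$. The saving comes from the stronger fact that the pixels are generated locally.

\section{Conclusion}

Locality breaks the curse of dimensionality even when it holds only for hidden variables of unlimited complexity, and the water level measures the saving exactly. Our estimators search over finite covers and are not computationally efficient. We have not determined the logarithmic factors, or the optimal power of $m$ in Theorem~\ref{thm:poly}. The lower bounds use discontinuous channels, so faster rates may be available when the channels themselves are assumed to be smooth.

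\appendix

\section{Proofs on Density Estimation}

Split $[0,1]^d$ into $b^d$ equal cubes, called bins. For a law $P$, let $P^b\in\R^{[b]^d}$ be its vector of bin probabilities, and let $\sP^b_M(\sA)=\{P^b:P\in\sP_M(\sA)\}$. Write $\sN(\mathcal F,\eta)$ for the least number of $\ell^1$ balls of radius $\eta$, with arbitrary centres, that cover $\mathcal F$. For $I\subseteq S$, let $o(I)$ be the number of channels whose scopes meet $I$. For a vector $\ell$ indexed by $S$, put $\ell(I)=\sum_{s\in I}\ell_s$. Constants $c,C$ may change from line to line.

We use four standard results.

\begin{lemma}[{\citealp[Chapters 6 and 7]{dl2001}}]\label{lem:select}
For every set $\mathcal F$ of probability vectors and $\eta>0$, there is an estimator $\widehat P\in\mathcal F$ based on $n$ samples such that, for all $P\in\mathcal F$,
\[
\E\norm{\widehat P-P}_1\le6\eta+4\sqrt{\log(2\sN(\mathcal F,\eta))/n}.
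\]
\end{lemma}
This is the minimum distance estimate, applied after moving the centres into $\mathcal F$ and doubling the radius.

\begin{lemma}[{Fano's inequality; see \citealp[Chapter 2]{tsybakov2009}}]\label{lem:fano}
Suppose that $T\ge2$ densities are pairwise at $L^1$ distance at least $2s$, and that each has Kullback--Leibler divergence at most $D$ from the uniform density. Then every estimator has expected error at least $s\big(1-(nD+\log2)/\log T\big)$ for one of them.
\end{lemma}

\begin{lemma}[\citealp{sidak1967}]\label{lem:sidak}
If $(g_j)$ is a centred Gaussian vector, then $\Pr(|g_j|\le1\text{ for all }j)\ge\prod_j\Pr(|g_j|\le1)$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 2.2]{pisier1986}}]\label{lem:pisier}
If $g$ is a standard Gaussian vector and $f$ is Lipschitz, then $\E|f(g)-\E f(g)|\le\sqrt{\pi/2}\,\E\norm{\nabla f(g)}_2$.
\end{lemma}

\subsection{Preliminary Technical Results}\label{app:prelim}

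Fix $P\in\sP_M(\sA)$ and $b$. For each channel $i$, adjoin an independent uniform variable to one site of $S_i$. The bin of $X_i$ can then be realized as a measurable function $f_i(U_{S_i})\in[b]$. With $\mathbf e_x$ denoting the standard basis vectors of $\R^{[b]^d}$, we obtain
\begin{equation}\label{eq:rep}
P^b=\int F\,d\mu,\qquad F(u)=Z^{-1}\Psi(u)\,\mathbf e_{(f_1(u_{S_1}),\dots,f_d(u_{S_d}))}.
\end{equation}

Fix an integer $J\ge1$. Draw $u_{s,1},\dots,u_{s,2^J}$ from $\mu_s$ for each site $s$, all independently. Let $\mu_{s,j}$ be the empirical measure of the first $2^j$ points, and put
\[
\delta_{s,0}=\mu_{s,0},\qquad\delta_{s,j}=\mu_{s,j}-\mu_{s,j-1}\quad(1\le j\le J).
\]
Each $\delta_{s,j}$ gives weight $\pm2^{-j}$ to each of the first $2^j$ sample points, so its total variation is at most one. We also use
\[
\td_{s,0}=\mu_s,\qquad\td_{s,j}=\delta_{s,j}\quad(1\le j\le J),\qquad\td_{s,J+1}=\mu_s-\mu_{s,J}.
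\]
For $\ell\in\{0,\dots,J\}^S$ and $k\in\{0,\dots,J+1\}^S$, write $\delta_\ell=\bigotimes_s\delta_{s,\ell_s}$ and $\td_k=\bigotimes_s\td_{s,k_s}$. A superscript $I$ restricts a product to the sites in $I$.

\begin{lemma}\label{lem:var}
For bounded measurable real functions $h$ of the appropriate variables:
\begin{enumerate}
\item[(i)] $\E(\int h\,d\delta^I_\ell)^2\le2^{-\ell(I)}\int h^2d\mu^I$;
\item[(ii)] $\E(\int h\,d\td^I_k)^2\le2^{|I|-k(I)}\int h^2d\mu^I$ if $I\subseteq\supp k$;
\item[(iii)] the random variables $\int h\,d\td_k$ are orthogonal for distinct $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one site. For $\delta_{s,0}$, (i) is an equality. For $1\le j\le J+1$,
\[
\int h\,d\td_{s,j}=\sum_{r=1}^{2^J}w_{j,r}\Big(h(u_{s,r})-\int h\,d\mu_s\Big).
\]
For $j\le J$, the vector $w_j$ has $2^{j-1}$ entries $-2^{-j}$, then $2^{j-1}$ entries $2^{-j}$, and then zeros. All entries of $w_{J+1}$ are $-2^{-J}$. These vectors are orthogonal, and $\norm{w_j}_2^2=2^{-\min\{j,J\}}$. This proves (i) and (ii) for one site. It also shows that $\int h\,d\td_{s,j}$ and $\int h'\,d\td_{s,j'}$ are orthogonal for all $h,h'$ and $j\ne j'$, including $j'=0$.

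For several sites, apply the one-site bound conditionally on the other samples and iterate. For (iii), condition on the samples at all sites except one where the two indices differ.
\end{proof}

For large architectures we use the signed measure
\begin{equation}\label{eq:muhat}
\widehat\mu=\sum_{\ell\in\Lambda}\delta_\ell,\qquad\Lambda=\{\ell\in\mathbb Z_{\ge0}^S:\ \ell(S_a)\le J\text{ for all }a\in A\}.
\end{equation}
Integration against $\widehat\mu$ evaluates a factor with scope $S_a$ only on a fixed set of tuples of sample indices, of size at most
\begin{equation}\label{eq:count}
\sum_{j=0}^J(j+1)^{|S_a|-1}2^j\le2(J+1)^{|S_a|-1}2^J .
\end{equation}
The next lemma localizes its error. Let $S_a^+$ be the union of the scopes that meet $S_a$. Say that a nonempty set $\sQ$ of nodes \emph{covers} $k$ if their scopes are pairwise disjoint, $k(S_a)>J$ for each $a\in\sQ$, and $\supp k\subseteq\bigcup_{a\in\sQ}S_a^+$.

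\begin{lemma}\label{lem:cancel}
We have $\widehat\mu-\mu=\sum_{k\ne0}c_k\td_k$ with deterministic coefficients satisfying $|c_k|\le2^{|\supp k|}$. If $c_k\ne0$, then some $\sQ$ covers $k$.
\end{lemma}

\begin{proof}
Substitute $\delta_{s,0}=\td_{s,0}-\sum_{j=1}^{J+1}\td_{s,j}$ in \eqref{eq:muhat}. The coefficient of $\td_k$ is
\[
c_k=\sum_{B\subseteq\supp k}(-1)^{|\supp k|-|B|}\,\mathbf 1\{k\mathbf 1_B\in\Lambda\}.
\]
In particular $c_0=1$, and $\td_0=\mu$. Call $a$ \emph{heavy} if $k(S_a)>J$. Suppose some $s\in\supp k$ lies in no heavy scope. Then adding $s$ to $B$ does not change the indicator, so the terms cancel in pairs and $c_k=0$. Otherwise the heavy scopes contain $\supp k$, and any maximal family of heavy nodes with disjoint scopes covers $k$.
\end{proof}

\subsection{Controlling Bias and Variance}

\subsubsection{Variance}

The following entropy bound is the core of Theorem~\ref{thm:main}.

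\begin{prop}\label{prop:cover}
Let $\kappa=\kappa_\beta(\sA)$. There is $C=C(\sA,M,\beta)$ such that, for all $b\ge2$,
\[
\log\sN\big(\sP^b_M(\sA),\ Cb^{-\beta}\log^mb\big)\le C\,b^\kappa\log^{m+1}b .
\]
\end{prop}

\begin{proof}
Use \eqref{eq:rep}, where $\norm{F(u)}_1\le W:=M^{2|A|}$. Take $J=\lceil(d+2\beta)\log_2b\rceil$ and put $D_\ell=\int F\,d\delta_\ell$.

\paragraph{Step 1: discarding small terms.}
The sum of all the $D_\ell$ is $\int F\,d\bigotimes_s\mu_{s,J}$. Replace the measures $\mu_{s,J}$ by $\mu_s$ one at a time. Each change is, conditionally on the other samples, an average of $2^J$ independent centred vectors in $\R^{[b]^d}$ with second moment at most $W^2$. By Cauchy--Schwarz,
\[
\E\norm[\Big]{P^b-\sum_\ell D_\ell}_1\le mW\sqrt{b^d2^{-J}}\le mWb^{-\beta}.
\]

Let $I\subseteq S$. When $u_{S\setminus I}$ is fixed, only $o(I)$ of the values $f_i$ can vary. Hence $F$ takes values in a coordinate subspace of dimension $b^{o(I)}$. Lemma~\ref{lem:var}(i) in each coordinate and Cauchy--Schwarz give $\E\norm{\int F\,d\delta_\ell^I}_1\le W(b^{o(I)}2^{-\ell(I)})^{1/2}$. The measure $\delta_\ell^{S\setminus I}$ is independent of $\delta_\ell^I$ and has total variation at most one, so
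\[
\E\norm{D_\ell}_1\le W\big(b^{o(I)}2^{-\ell(I)}\big)^{1/2}\qquad\text{for every }I\subseteq S.
\]
Call $\ell$ \emph{retained} if
\begin{equation}\label{eq:retained}
2^{\ell(I)}\le b^{o(I)+2\beta}\qquad\text{for every }I\subseteq S.
\end{equation}
Every other term has expected norm at most $Wb^{-\beta}$, and there are $(J+1)^m$ terms in all. We can therefore fix the samples so that
\begin{equation}\label{eq:approx}
\norm[\Big]{P^b-\sum_{\ell\text{ retained}}D_\ell}_1\le Cb^{-\beta}\log^mb .
\end{equation}

\paragraph{Step 2: finding a small cut around each node.}
Fix a retained $\ell$. A \emph{table} for node $a$ is a real array $t_a(x_a,j_{S_a})$, where $j_s\in[2^{\ell_s}]$ and $x_a\in[b]$. For potentials the argument $x_a$ is absent. The contraction of a family of tables is
\[
\langle t\rangle(x)=\sum_j\prod_{a\in A}t_a(x_a,j_{S_a}).
\]
We have $D_\ell=\langle t\rangle$ for the following tables. Evaluate $\psi_a$, or $\mathbf 1\{f_a=x_a\}$, at the sample points. Then absorb $Z^{-1}$ into one table, and the weights $\pm2^{-\ell_s}$ of each site into one table that contains the site. These tables have entries bounded by a constant, and $t_a$ has at most $2^{\ell(S_a)}$ nonzero entries. By \eqref{eq:retained}, $\norm{t_a}_1\le Cb^{d+2\beta}$.

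Fix $a$. For $k\ge0$, let $A_k$ be the set of nodes within distance $k$ of $a$, and let $I_k$ be the union of their scopes. For $k\ge1$, a node belongs to $A_k$ exactly when its scope meets $I_{k-1}$. In particular $o(I_{k-1})=v_k(a)$. Put
\[
N_0=2^{\ell(I_0)},\qquad N_k=b^{v_k(a)}\,2^{\ell(I_k\setminus I_{k-1})}\quad(k\ge1).
\]
We have seen that $t_a$ has at most $N_0$ nonzero entries. For $k\ge1$, whatever the other tables are, the linear map $t_a\mapsto\langle t\rangle$ has rank at most $N_k$. Indeed, no node outside $A_k$ reads a site of $I_{k-1}$, so the map factors through
\[
t_a\longmapsto\sum_{j_{I_{k-1}}}\ \prod_{c\in A_k}t_c(x_c,j_{S_c}),
\]
and the array on the right has $N_k$ entries.

Apply \eqref{eq:retained} with $I=I_{K-1}$. For every $K\ge1$ this gives
\[
N_0N_1\cdots N_{K-1}=b^{v_1(a)+\dots+v_{K-1}(a)}\,2^{\ell(I_{K-1})}\le b^{2\beta+v_1(a)+\dots+v_K(a)}.
\]
Taking $K$-th roots and using Lemma~\ref{lem:props}(i), we conclude that $\min_{k\ge0}N_k\le b^{\kappa}$.

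\paragraph{Step 3: making the tables sparse.}
Let $\mathcal L$ be a linear map and $t$ a vector. Then there is $t'$ with $\mathcal Lt'=\mathcal Lt$, $\norm{t'}_1\le\norm t_1$ and at most $\operatorname{rank}\mathcal L$ nonzero entries. To see this, take $t'$ of smallest support subject to the first two conditions. If the support were larger than the rank, it would carry a nonzero $h\in\ker\mathcal L$, and we may assume $\langle\operatorname{sign}t',h\rangle\le0$. Moving from $t'$ in direction $h$ until a coordinate first vanishes would shrink the support without increasing the norm.

Process the nodes one at a time. If $N_0\le b^\kappa$, leave $t_a$ unchanged. Otherwise the map $t_a\mapsto\langle t\rangle$ has rank at most $b^\kappa$, and we apply the reduction above to it. This is legitimate at every stage because the rank bound does not depend on the other tables. At the end we still have $\langle t\rangle=D_\ell$, and every table has at most $b^\kappa$ nonzero entries and norm at most $Cb^{d+2\beta}$.

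\paragraph{Step 4: counting.}
The contraction is multilinear and satisfies $\norm{\langle t\rangle}_1\le\prod_a\norm{t_a}_1$. Rounding all entries toward zero to multiples of $b^{-C'}$ therefore changes it by at most $b^{-\beta}$, for a large enough constant $C'$. A table has at most $b^{1+d+2\beta}$ positions, and each rounded entry has at most $b^C$ possible values. So there are at most $\exp(Cb^\kappa\log b)$ rounded families for each $\ell$. The proposition follows from \eqref{eq:approx}, since at most $(J+1)^m$ indices are retained.
\end{proof}

We next make the dependence on the size of the model polynomial.

\begin{prop}\label{prop:cover2}
Let $b\ge2$ and $0<\eps<1/2$. With constants depending only on $\Delta$ and $M$:
\begin{enumerate}
\item[(i)] If $\sA$ has degree at most $\Delta$ and $v=v(\sA)$, then
\[
\log\sN(\sP_M^b(\sA),C\eps)\le Cm^3b^v\eps^{-2}\log^C(mb/\eps).
\]
\item[(ii)] If $G$ has maximum degree at most $\Delta$ and clique number $\omega$, then
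\[
\log\sN(\sP_M^b(\sA_G),C\eps)\le Cd^2b^\omega\eps^{-2}\log^{2\omega-1}(db/\eps).
\]
\end{enumerate}
\end{prop}

\begin{proof}
In (ii) the architecture has $m=d$ sites and degree at most $2^\Delta+1$. So in both parts $|A|\le Cm$ and $|S_a^+|\le C$, and changing one coordinate of $u$ changes $\Psi(u)$ by a factor of at most a constant $\Gamma$. Consequently,
\begin{equation}\label{eq:local}
\Psi(u)\le\Gamma^{|B|}\int\Psi(u'_B,u_{S\setminus B})\,\mu^B(du'_B)\qquad\text{for all }B\subseteq S.
\end{equation}
Round each $\log\psi_a$ toward zero to a multiple of $\eps/|A|$. This changes every probability by a factor in $[e^{-2\eps},e^{2\eps}]$. At a cost of $4\eps$, we may thus assume that the potentials take values in a fixed set of size at most $Cm/\eps$.

\paragraph{Proof of (i).}
Let $B=\supp k$ and $I\subseteq B$. Fix $u_{S\setminus I}$ and argue as in Step~1 above, using Lemma~\ref{lem:var}(ii) and \eqref{eq:local}. This gives
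\[
\E\norm[\Big]{\int F\,d\td_k^I}_1\le\big(b^{o(I)}2^{|I|-k(I)}\big)^{1/2}\,\Gamma^{|B|}Z^{-1}\int\Psi(u'_B,u_{S\setminus B})\,\mu^B(du'_B).
\]
Now integrate over the other sites. Those in $B\setminus I$ carry measures of total variation at most two. Those outside $B$ carry $\mu_s$, and integrating over them cancels $Z^{-1}$. Hence
\[
\E\norm[\Big]{\int F\,d\td_k}_1\le(2\Gamma)^{|B|}\big(b^{o(I)}2^{-k(I)}\big)^{1/2}.
\]
If $\sQ$ covers $k$, take $I=B\cap\bigcup_{a\in\sQ}S_a$. Then $o(I)\le v|\sQ|$, $k(I)>J|\sQ|$ and $|B|\le C|\sQ|$. A given $\sQ$ covers at most $(J+2)^{C|\sQ|}$ indices. Lemma~\ref{lem:cancel} therefore yields
\[
\E\norm[\Big]{\int F\,d\widehat\mu-P^b}_1\le\sum_{\emptyset\ne\sQ\subseteq A}\eta^{|\sQ|}\le e^{|A|\eta}-1,\qquad\eta=C(J+2)^C\sqrt{b^v2^{-J}}.
\]
This is at most $\eps$ for some $J$ with $2^J\le Cm^2b^v\eps^{-2}\log^C(mb/\eps)$. Fix samples for which the error is at most $\eps$, and put $V=Z\int F\,d\widehat\mu$. Then $V/\norm V_1$ is within $2\eps$ of $P^b$. By \eqref{eq:count}, $V$ is determined by at most $CmJ^C2^J$ values of the functions $\psi_a$ and $f_i$. Each has at most $Cmb/\eps$ possibilities, which proves (i).

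\paragraph{Proof of (ii).}
Here each channel reads its own site, which lets us make the errors add in squares. In the original model, write
\[
\mu_i(du)\,K_i(\text{bin }x\mid u)=\pi_i(x)\,\nu_{i,x}(du),
\]
where $\pi_i$ is a probability vector on $[b]$ and each $\nu_{i,x}$ is a probability measure (equal to $\mu_i$ if $\pi_i(x)=0$). Then
\[
P^b(x)=Z^{-1}Z_x\prod_i\pi_i(x_i),\qquad Z_x=\int\Psi\,d\bigotimes_i\nu_{i,x_i}.
\]
Changing one coordinate of $x$ changes $Z_x$ by a factor of at most $\Gamma$. So replacing one $\pi_i$ by $\pi_i'$ and renormalizing changes $P^b$ by at most $2\Gamma\norm{\pi_i-\pi_i'}_1$. At a total cost of $2\Gamma\eps$, we may assume that all $\pi_i(x)$ are multiples of $1/\lceil db/\eps\rceil$.

Draw an independent sample of size $2^J$ from each $\nu_{i,x}$. For $x\in[b]^d$, carry out the construction of Section~\ref{app:prelim} with the measures $\nu_{i,x_i}$ and their samples in place of the $\mu_i$. Put $\widehat Z_x=\int\Psi\,d\widehat\mu$. After the sites outside $\supp k$ are integrated out, $\Psi$ is at most $\Gamma^{|\supp k|}Z_x$, by \eqref{eq:local} for these measures. Lemmas~\ref{lem:var}(ii), \ref{lem:var}(iii) and~\ref{lem:cancel} give
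\[
\E\Big(\frac{\widehat Z_x}{Z_x}-1\Big)^2\le\sum_{\sQ}\ \sum_{k\text{ covered by }\sQ}\ \prod_{i\in\supp k}8\Gamma^22^{-k_i}.
\]
For fixed $\sQ$, the inner sum factorizes. Each scope in $\sQ$ has at most $\omega$ sites and contributes at most
\[
(8\Gamma^2)^\omega\sum_{j>J}(j+1)^{\omega-1}2^{-j}\le CJ^{\omega-1}2^{-J}.
\]
There are at most $C|\sQ|$ other sites where $k$ may be nonzero, and each contributes at most $1+8\Gamma^2$. Hence
\[
\E\Big(\frac{\widehat Z_x}{Z_x}-1\Big)^2\le\exp\big(CdJ^{\omega-1}2^{-J}\big)-1\le\eps^2
\]
for some $J$ with $2^J\le Cd\eps^{-2}\log^{\omega-1}(d/\eps)$.

Let $V(x)=\widehat Z_x\prod_i\pi_i(x_i)$. Then $\E\norm{V/Z-P^b}_1=\sum_xP^b(x)\,\E|\widehat Z_x/Z_x-1|\le\eps$. For some choice of samples, $V/\norm V_1$ is therefore within $2\eps$ of $P^b$. The values of $\psi_a$ used by $\widehat Z_x$ depend only on $x_{S_a}$. By \eqref{eq:count}, $V$ is determined by the $db$ numbers $\pi_i(x)$ and at most $Cdb^\omega J^{\omega-1}2^J$ values of potentials. Each has at most $Cdb/\eps$ possibilities, which proves (ii).
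\end{proof}

\subsubsection{Analysis of Bias}

\begin{lemma}\label{lem:bias}
Let $P$ have density $p$.
\begin{enumerate}
\item[(i)] If $b$ is a multiple of $q=\lceil\beta\rceil$, there is a linear map $\mathcal R:\R^{[b]^d}\to L^1$ of norm at most $C(d,\beta)$ such that $\norm{p-\mathcal RP^b}_1\le C(d,\beta)Lb^{-\beta}$ for all $p\in\sD_{\beta,L}$.
\item[(ii)] If $p\in\sW_L$, the histogram with bin probabilities $P^b$ is within $L/(2b)$ of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A univariate polynomial of degree less than $q$ with zero integral on $q$ consecutive intervals has $q$ roots, so it vanishes. Group the bins into cubes of $q^d$ bins. Taking tensor products, on each cube there is a unique polynomial of degree less than $q$ in each variable with prescribed bin integrals. This defines $\mathcal R$, and its norm is independent of $b$ by scaling. On each cube, $\mathcal R$ reproduces a Taylor polynomial of $p$ of degree $q-1$, which is uniformly within $CLb^{-\beta}$ of $p$. The bound follows.

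(ii) For smooth $h$ on $[0,1]^d$, apply Lemma~\ref{lem:pisier} to $h(\Phi(g_1),\dots,\Phi(g_d))$, where $\Phi$ is the normal distribution function. Since $\Phi'\le(2\pi)^{-1/2}$, we get $\int|h-\int h|\le\frac12\int\norm{\nabla h}_2$. This extends by approximation to all $h$ with an integrable weak gradient. Rescale to each bin and sum.
\end{proof}

\subsection{A Family of Hard Densities}

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\int\varphi=0$. Given integers $\rho_1,\dots,\rho_d\ge0$, split the $i$-th axis into $2^{\rho_i}$ equal intervals. Let $z_i=z_i(x_i)\in\F_2^{\rho_i}$ label the interval containing $x_i$, and put $\varphi_i(x_i)=\varphi(2^{\rho_i}x_i\bmod1)$. There are $N=2^{\sum_i\rho_i}$ cells $z=(z_1,\dots,z_d)$. For $0<\gamma\le1$ and $\tau\in[-1,1]^N$, define the smooth density
\begin{equation}\label{eq:ptau}
p_\tau(x)=1+\gamma\,\tau(z)\prod_{i=1}^d\varphi_i(x_i).
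\end{equation}
Its divergence from the uniform density is at most $\int(p_\tau-1)^2\le\gamma^2$, and
\begin{equation}\label{eq:sep}
\norm{p_\tau-p_{\tau'}}_1=\gamma\norm\varphi_1^d\,\norm{\tau-\tau'}_1/N .
\end{equation}
The next lemma shows that the model contains a large part of this family.

\begin{lemma}\label{lem:relay}
Let $\sA$ be connected and let $a_0$ be a node. Put
\[
\theta=1-1/M,\qquad\lambda=2^{-\frac12\sum_i\rho_i(\dist(a_0,i)-1)_+}.
\]
There is a set $\sT\subset[-1,1]^N$ of at least $9^N$ points, at pairwise $\ell^1$ distance at least $N/50$, such that $p_\tau\in\sP_M(\sA)$ for all $\tau\in\sT$ and all $\gamma\le\theta^{|A|}\lambda$.
\end{lemma}

\begin{proof}
Take a breadth-first spanning tree of the nodes, rooted at $a_0$, and let $\ch(a)$ be the set of children of $a$. For a potential $a$, set $\rho_a=0$ and $\varphi_a=1$, and let $z_a$ be the only element of $\F_2^0$. Define, from the leaves upward,
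\[
Y'_a=\prod_{c\in\ch(a)}Y_c,\qquad Y_a=\F_2^{\rho_a}\times Y'_a .
\]
Thus $Y_a$ is the product of the spaces $\F_2^{\rho_c}$ over the subtree of $a$, and $Y_{a_0}$ is the set of cells.

\paragraph{The model.}
For each $a\ne a_0$, take independent uniform variables $\xi_a\in\{\pm1\}$ and $y_a=(\zeta_a,r_a)\in\F_2^{\rho_a}\times Y_a'$. Store them at a site shared by $a$ and its parent. This defines $\mu$. Write $y_a'=(y_c)_{c\in\ch(a)}\in Y_a'$ and $\xi'_a=\prod_{c\in\ch(a)}\xi_c$. Given a table $\sigma:Y_{a_0}\to[-1,1]$, put
\begin{align*}
T_{a_0}&=1+\theta\,\varphi_{a_0}\,\xi'_{a_0}\,\sigma(z_{a_0},y'_{a_0}),\\
T_a&=2^{\rho_a}\mathbf 1\{z_a=\zeta_a\}\big(1+\theta\,\varphi_a\,\xi_a\xi'_a\,(-1)^{\langle r_a,y'_a\rangle}\big)\qquad(a\ne a_0).
\end{align*}
Each $T_a$ reads only sites in $S_a$. For a potential, $T_a\in[1-\theta,1+\theta]\subseteq[1/M,M]$. For a channel, $T_a$ is a probability density in $x_a$, because $\varphi_a$ has mean zero on each interval. We use the $T_a$ as the potentials and channels.

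\paragraph{The observed density.}
Expand $\prod_aT_a$ according to the set of nodes that contribute their $\theta$ term. Averaging over the signs $\xi$ removes a term unless this set contains both or neither endpoint of every tree edge. Only the empty set and the full set survive. Averaging over $\zeta_a$ then sets $\zeta_a=z_a$. We obtain
\[
\int\prod_aT_a\,d\mu=1+\theta^{|A|}(H\sigma)(z)\prod_i\varphi_i(x_i),\qquad
(H\sigma)(z)=\E_r\Big[\sigma(z_{a_0},y'_{a_0})\prod_{a\ne a_0}(-1)^{\langle r_a,y'_a\rangle}\Big],
\]
where now $y_c=(z_c,r_c)$. The first expression integrates to one in $x$. Hence $Z=1$, and this is the density of $X$.

\paragraph{The map $H$ is $\lambda$ times an orthogonal matrix.}
For $a\ne a_0$, define an operator on functions $h:Y_a\to\R$ by
\[
(H_ah)(z)=\E_r\Big[h(z_a,r_a)\prod_{c\text{ in the subtree of }a}(-1)^{\langle r_c,y'_c\rangle}\Big],\qquad z\in Y_a .
\]
Let $\mathcal F_a$ be the matrix on $Y_a'$ with entries $(-1)^{\langle r,y\rangle}/|Y_a'|$. It is $|Y'_a|^{-1/2}$ times an orthogonal matrix. Averaging first over $r_a$, and then separately over the subtrees of the children, gives
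\[
H_a=\Big(\mathrm{Id}\otimes\bigotimes_{c\in\ch(a)}H_c\Big)(\mathrm{Id}\otimes\mathcal F_a),\qquad H=\mathrm{Id}\otimes\bigotimes_{c\in\ch(a_0)}H_c .
\]
By induction, $H$ is $\prod_{a\ne a_0}|Y_a'|^{-1/2}$ times an orthogonal matrix $O$. Channel $i$ contributes a factor $2^{\rho_i}$ to $|Y'_a|$ for each strict ancestor $a$, and it has $(\dist(a_0,i)-1)_+$ strict ancestors other than the root. So $H=\lambda O$.

\paragraph{The packing.}
Let $\mathcal K=\{\tau:\norm\tau_\infty\le1,\ \norm{O^\top\tau}_\infty\le1\}$. For $\tau\in\mathcal K$, the table $\sigma=\gamma\theta^{-|A|}\lambda^{-1}O^\top\tau$ takes values in $[-1,1]$ and produces $p_\tau$. By Lemma~\ref{lem:sidak}, $\mathcal K$ has standard Gaussian measure at least $(2/3)^{2N}$. Its volume is therefore at least $(2\pi)^{N/2}(4/9)^N\ge1$. An $\ell^1$ ball of radius $N/50$ has volume $(N/25)^N/N!\le(e/25)^N\le9^{-N}$. Take for $\sT$ a maximal $N/50$-separated subset of $\mathcal K$.
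\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $b\ge2$ be the least multiple of $\lceil\beta\rceil$ that is at least $n^{1/(2\beta+\kappa)}$. Apply Lemma~\ref{lem:select} to the binned sample, with the cover from Proposition~\ref{prop:cover}. By Lemma~\ref{lem:bias}(i),
\[
\E\norm{\mathcal R\widehat P-p}_1\le C\Big(b^{-\beta}\log^mb+\sqrt{b^\kappa\log^{m+1}(b)/n}\Big)\le Cn^{-\beta/(2\beta+\kappa)}\log^mn .
\]
The normalized positive part of $\mathcal R\widehat P$ is a density with at most twice this error.

For the lower bound, choose $a_0$ with $\kappa_\beta(a_0)=\kappa$. Outside its component, make all potentials constant and all channels uniform. We may then assume that $\sA$ is connected. Number the channels in order of distance from $a_0$, and put $t_i=\min\{1,(\kappa-i+1)_+\}$. Since $\kappa\le d$, we have $\sum_it_i=\kappa$ and
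\[
\sum_it_i\big(\dist(a_0,i)-1\big)_+=\sum_{k\ge1}\ \sum_{i>v_k(a_0)}t_i=\sum_{k\ge1}\big(\kappa-v_k(a_0)\big)_+\le2\beta .
\]
Let $b=n^{1/(2\beta+\kappa)}$ and $\rho_i=\lfloor t_i\log_2b\rfloor$. Then $N\ge2^{-d}b^\kappa$ and $\lambda\ge b^{-\beta}$. Apply Lemma~\ref{lem:relay} with $\gamma=c_0b^{-\beta}$, where $c_0\le\theta^{|A|}$ is a small constant.

Since $2^{\rho_i}\le b$, the derivatives of $p_\tau-1$ of order $j\le q=\lceil\beta\rceil$ are bounded by $C\gamma b^j$. Over a distance $h$, a derivative of order $q-1$ thus changes by at most $C\gamma\min\{b^{q-1},b^qh\}\le Cc_0h^{\beta-q+1}$. So $p_\tau\in\sD_{\beta,L}$ if $c_0$ is small. Also $n\gamma^2=c_0^2b^\kappa\le N/4$ if $c_0$ is small, while $\log|\sT|\ge2N$. By \eqref{eq:sep} and Lemma~\ref{lem:fano}, the minimax risk is at least $c\gamma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:poly} and~\ref{thm:sharp}(a)]
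Take $b=\lceil L/\eps\rceil$. There are at most $\exp(Cm\log(2m))$ admissible architectures, with $m=d$ in the second theorem. So the bounds of Proposition~\ref{prop:cover2} also hold for the union of the corresponding models. Apply Lemma~\ref{lem:select} to this union and return the resulting histogram. By Lemma~\ref{lem:bias}(ii), the stated sample sizes give expected error at most $C\eps$. Now replace $\eps$ by $\eps/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $g\ge\alpha d$ be the number of the given vertex sets. On each, keep the $\omega+2$ channels, the potential $a_0$ of the clique, and two edge potentials attaching the extra vertices. This is a connected architecture with $\omega+5$ nodes. The clique channels are at distance one from $a_0$, and the other two are at distance two. Choose
\[
\rho_i=\lfloor\log_2(L/\eps)\rfloor\ \text{ on the clique},\qquad\rho_i=\lfloor\log_2(\sqrt d/\eps)\rfloor\ \text{ on the two extra vertices}.
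\]
Then $\lambda\ge\eps/\sqrt d$ and $N\ge\max\{8,\ c\,dL^\omega/\eps^{\omega+2}\}$. Apply Lemma~\ref{lem:relay} on each set with $\gamma=c_0\eps/\sqrt d$ for a small constant $c_0$, keeping exactly $9^N$ points of each packing.

Consider the products $p=\prod_{j=1}^gp_{\tau_j}$, with the remaining coordinates uniform. They lie in $\sP_M(\sA_G)$, since all other potentials can be set to one. As $L\ge\sqrt d$, we have $2^{\rho_i}\le L/\eps$ for all $i$. Hence $|\partial_i\log p|\le2\gamma\norm{\varphi'}_\infty L/\eps$, and $\int\norm{\nabla p}_2\le2c_0\norm{\varphi'}_\infty L\le L$ if $c_0$ is small.

At most $2^g9^{Ng/2}$ sequences $(\tau_j)$ differ from a given one in fewer than $g/2$ places. A greedy choice therefore gives at least $(3^N/2)^g\ge e^{Ng}$ sequences that differ pairwise in at least $g/2$ places. Let $p=\prod_j(1+h_j)$ and $p'=\prod_j(1+h_j')$ be two of the resulting densities. Under the uniform law, the $h_j$ are independent, centred and bounded by $\gamma$. In the expansion of $p-p'$, terms involving different sets of indices $j$ are orthogonal. By \eqref{eq:sep} on each vertex set,
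\[
\norm{p-p'}_2^2\ge\sum_j\norm{h_j-h_j'}_2^2\ge c\,g\gamma^2 .
\]
Next, $p-1$ is the sum of the martingale differences $h_j\prod_{i<j}(1+h_i)$. Their fourth moments are at most $\gamma^4(1+11\gamma^2)^g\le C\gamma^4$, because $g\gamma^2\le1$. Burkholder's inequality gives $\norm{p-1}_4\le C\gamma\sqrt g$, and the same holds for $p'$. By H\"older's inequality,
\[
\norm{p-p'}_1\ge\norm{p-p'}_2^3\big/\norm{p-p'}_4^2\ge c\gamma\sqrt g\ge c\eps .
\]
Each $p$ has divergence at most $g\gamma^2$ from the uniform density. Lemma~\ref{lem:fano} now gives expected error at least $c\eps$ whenever $n\le N/(4\gamma^2)$. Finally, $N/(4\gamma^2)\ge c\,d^2L^\omega/\eps^{\omega+4}$.
\end{proof}

\section{Proofs on the Water Level}\label{app:level}

\begin{proof}[Proof of Lemma~\ref{lem:props}]
(i) Since $v_k$ is nondecreasing in $k$, we have $\sum_k(\kappa-v_k)_+=\sup_{K\ge0}\sum_{k\le K}(\kappa-v_k)$. This is at most $2\beta$ exactly when $\kappa\le(2\beta+v_1+\dots+v_K)/K$ for all $K\ge1$. Letting $K\to\infty$ gives the second claim.

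(ii) Every channel has $v_1\ge1$. By (i), $v_1(a)\le\kappa_\beta(a)\le v_1(a)+2\beta$. At $\kappa=v_1(a)+2\beta$, the first term of the defining sum is already $2\beta$. So this level is attained exactly when all later terms vanish.

(iii) The scopes are cliques, and every edge is a scope. Hence the scopes of the nodes within distance $k-1$ of $a$ cover exactly the vertices within distance $k-1$ of $S_a$. A channel is within distance $k$ of $a$ exactly when its vertex is among these.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
In a connected triangle-free graph on at least four vertices, every vertex lies in a subtree on four vertices. This subtree is a path or a star, so one of its edges is adjacent to both remaining vertices. Lemma~\ref{lem:props} gives $\kappa_1=4$. Moreover, every vertex is within distance three of any maximal disjoint family of such subtrees. The family thus has at least $\alpha(\Delta)d$ members, as claimed after Theorem~\ref{thm:sharp}.

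For the star, $v=1$ and an edge has $v_2=d\ge3$, so $\kappa_1=3$. In the binary tree, an edge at a leaf has $(v_1,v_2,v_3,v_4)=(1,2,2,4)$, and $(\kappa-1)+2(\kappa-2)=2$ gives $\kappa=7/3$. A node whose scope is a single leaf has no larger $v_k$. All other nodes have $v_1=0$, and hence level at most $2$.

In the last three rows, $v$ equals $t+1$, $(t+1)^2$ and $(2t-1)^2$ respectively. It is attained by the clique $\{2,\dots,t+2\}$, by a corner block of side $t+1$, and by the pixel $(t,t)$. In each case at least two further channels lie at distance two, so Lemma~\ref{lem:props}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
By Lemma~\ref{lem:relay} with all $\rho_i=0$, the class $\sP_M(\sA)\cap\sD_{\beta,L}$ contains $p=1+\gamma'\prod_i\varphi(x_i)$ for some small $\gamma'\ne0$. Choose $x$ with $p(x)\ne1$ and let $i\ne j$. Setting $x_i$, $x_j$ or both to zero changes the value of $p$ to one. So $p$ is not a product in $(x_i,x_j)$ when the other coordinates are fixed. Since $p$ is positive and continuous, $X_i$ and $X_j$ are not conditionally independent given the rest. This proves the first claim.

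It follows that every nontrivial conditional independence relation common to the model omits at least one coordinate. Every density of the form \eqref{eq:ptau} becomes uniform when one coordinate is integrated out, so it satisfies all these relations. Take $b=n^{1/(2\beta+d)}$, $\rho_i=\lfloor\log_2b\rfloor$ and $\gamma=c_0b^{-\beta}$, with $\tau$ in the set $\sT$ of Lemma~\ref{lem:relay}. The smoothness check and the application of Lemma~\ref{lem:fano} in the proof of Theorem~\ref{thm:main} then give the lower bound $c\,n^{-\beta/(2\beta+d)}$.
\end{proof}

\end{document}
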